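# Minimax Optimal Error for Byzantine Robust Decentralized Nonconvex Learning under a Conductance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error that Byzantine workers can force on smooth nonconvex learning with heterogeneous data and no server. The workers communicate synchronously over an undirected weighted network and know a lower bound $\Phi$ on its conductance. The attackers may sit anywhere, so an honest worker need not have a single honest neighbor. We show that the error is governed by a minimum cut quantity $\delta_\star$, the *effective Byzantine fraction*, which is at most $2\delta/\Phi$ when a fraction $\delta\le1/2$ of the workers is Byzantine.

We propose a gossip algorithm, Flow Screening, that knows neither the topology nor $\delta_\star$. Suppose that the gradient noise is sub-Gaussian and $\delta_\star$ is below a universal constant. Then all but a $4\delta_\star$ fraction of the honest workers reach squared gradient norm $O(\min\{\delta_\star^2\zeta_{\max}^2,\ \delta_\star\zeta_{\rm mean}^2\})$, where $\zeta_{\max}$ and $\zeta_{\rm mean}$ are known bounds on the uniform and mean gradient heterogeneity. Each gradient step takes $\widetilde O(\Phi^{-2})$ rounds.

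A matching lower bound holds on every lazy network of conductance at least $2\Phi$ and for every Byzantine minority, against algorithms that do not know the topology and are exact in the absence of attacks. It also holds, in the worst case over networks, against algorithms that know the topology.

## 1 Introduction

When local datasets differ, a Byzantine worker can pose as an honest worker with unusual data, and the optimization error cannot be driven to zero. With a trusted server and a small Byzantine fraction $\delta$, the size of this error floor is known. It is $\Theta(\delta\zeta_{\rm mean}^2)$ under a mean square bound on gradient heterogeneity (Karimireddy et al., 2022), and $\Theta(\delta^2\zeta_{\max}^2)$ under a uniform bound (Murata et al., 2024). The second rate is attained by Momentum Screening, whose test passes every honest message and does not use $\delta$.

Much less is known without a server. Analyses of robust gossip bound the Byzantine weight in *every* honest neighborhood and express the error through the spectral gap. On a bounded degree network, an attacker violates such a condition by corrupting the few neighbors of one worker. Even when the condition holds, it is unclear whether the spectral gap is the right parameter.

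This paper asks for the error floor as a function of the network and of the positions of the attackers. We find that the two server rates remain correct once $\delta$ is replaced by a single minimum cut value $\delta_\star$.

**Main Contributions.** We propose Flow Screening (FS) and analyze it for smooth objectives and sub-Gaussian noise, given bounds on the conductance and the heterogeneity.

- (Arbitrary placement) If $\delta_\star$ is below a universal constant, all but a $4\delta_\star$ fraction of the honest workers attain the server rates with $\delta_\star$ in place of $\delta$ (Theorem 1). Thus any bounded degree expander tolerates a small constant fraction of adversarially placed attackers at the error $O(\delta^2\zeta_{\max}^2)$ of Murata et al. (2024).
- (Adaptivity) No parameter of FS depends on the attack, and one run attains the better of the two heterogeneity rates. With exact gradients, a local safeguard makes the average gradient norm over all honest workers asymptotically $O(\delta_\star\zeta_{\max})$, with no restriction on $\delta_\star$ (Corollary 1).
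- (Optimality for each network and each placement) Consider any lazy network of conductance at least $2\Phi$ and any Byzantine minority. An algorithm that does not know the topology, and is exact on attack-free networks of conductance $\Phi$, cannot improve on FS by more than a constant factor. Knowledge of the topology does not improve the worst case (Theorem 2).

**Related Work.** Let $\delta_{\max}$ be the largest Byzantine weight seen by an honest worker, and let $\gamma$ be the spectral gap of the honest subnetwork. ClippedGossip (He et al., 2022) has floor $O(\delta_{\max}\zeta_{\rm mean}^2/\gamma^2)$ when $\delta_{\max}=O(\gamma^2)$. Gaucher et al. (2025) relax the requirement to $\delta_{\max}=O(\gamma)$ and show that this order is necessary on certain graphs. In their regime, Theorem 1 gives $O(\delta_{\max}\zeta_{\rm mean}^2/\gamma)$ or better (Remark 2). It also applies when $\delta_{\max}=1$. Recent papers study label poisoning (Peng et al., 2026), statistical identification of attackers (Zhang et al., 2026), and harmful placements (Gabrielli & Tolomei, 2026).

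The idea of giving up a few honest workers on a sparse network is due to Dwork et al. (1988). Upfal (1994) tolerates a constant fraction of faults on strong expanders using exponential computation. Bafna & Minzer (2025) do so efficiently on specially constructed networks. These protocols deliver individual messages over a known topology, and could emulate a server on those networks. FS computes only averages, and needs only a conductance bound. In Sybil defense, Yu et al. (2008) admit $O(\log n)$ fake identities per attack edge on fast mixing networks. Our error bound has no logarithmic factor.

Several of our tools have earlier sources.

- Sign interactions arise from total variation penalties in robust consensus (Ben-Ameur et al., 2016) and in robust strongly convex optimization (Peng et al., 2021). These are the closest algorithms to our scalar routine.
- Routing by balancing queues comes from Awerbuch & Leighton (1994) and adversarial load balancing (Anshelevich et al., 2008).
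- Lemma 1 is a form of expander pruning (Upfal, 1994; Saranurak & Wang, 2019).
- Kashin's representation was used to reduce vector means to scalar means by Feldman et al. (2017).
- Our outer aggregation loop is centered clipping (Karimireddy et al., 2021) with shrinking steps, in the spirit of the adaptation scheme of Jain et al. (2022).

## 2 Notation and Problem Settings

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The projection of $v$ onto the ball of radius $r$ about the origin is $\mathrm{clip}(v,r)$, and $\mathrm{sign}(0)=0$.

A *network* $W$ on $[n]$ consists of symmetric weights $w_{ij}\ge0$ with $w_{ii}=0$ and $\sum_jw_{ij}\le1$. These are the off-diagonal entries of a gossip matrix. The network is *lazy* if $\sum_jw_{ij}\le1/2$ for all $i$. For sets of workers, put
$$w(S,S')=\sum_{i\in S,\,j\in S'}w_{ij},\qquad S^c=[n]\setminus S,\qquad \partial(S)=w(S,S^c).$$
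The *conductance* of $W$ is the minimum of $\partial(S)/|S|$ over $1\le|S|\le n/2$.

**Problem Settings.** A fixed, unknown set $\mathcal B$ of workers is Byzantine. The honest set is $\mathcal G=[n]\setminus\mathcal B$, and $m=|\mathcal G|$. The goal is to make $\|\nabla f\|$ small, where
$$f=\frac1m\sum_{i\in\mathcal G}f_i,\qquad f_i:\mathbb R^d\to\mathbb R .$$
In each synchronous round, workers $i$ and $j$ exchange messages if $w_{ij}>0$. Byzantine workers may collude and send different messages to different neighbors. They know everything except future samples. A missing message is read as zero.

An honest worker knows its incident weights, a common initial point $x^0$, a bound $N\ge\max\{m,2\}$, and the constants in the following assumptions.

### 2.1 Assumptions

**Assumption 1.** *For some $\Phi\in(0,1]$, every $S\subseteq\mathcal G$ with $|S|\le m/2$ satisfies $\partial(S)\ge\Phi|S|$.*

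This holds if either the whole network or the honest subnetwork has conductance at least $\Phi$. In the first case the honest subnetwork may be disconnected. In the second case the attackers may be a majority.

**Assumption 2.** *Every honest $f_i$ is $L$-smooth, and $f(x^0)-\inf f\le\Delta$ for some $\Delta>0$.*

**Assumption 3.** *Given the past, the stochastic gradients drawn in one step are independent and unbiased. A stochastic gradient $g$ of $f_i$ at $x$ satisfies $\mathbb P(\|g-\nabla f_i(x)\|\ge s)\le2e^{-s^2/(2\sigma^2)}$ for all $s>0$.*

The value $\sigma=0$ means exact gradients.

**Assumption 4.** *For every $x$,*
$$\max_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|\le\zeta_{\max},\qquad \frac1m\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta_{\rm mean}^2 .$$

If only the first bound is available, take $\zeta_{\rm mean}=\zeta_{\max}$. If only the second is available, take $\zeta_{\max}=\sqrt N\zeta_{\rm mean}$. Hence both classes $\mathcal C_{\rm UH}$ and $\mathcal C_{\rm MH}$ of Murata et al. (2024) are covered. Bounded gradients are not assumed.

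**Definition 1.** *The effective Byzantine fraction and the associated error level are*
$$\delta_\star=\frac1m\min_{C\subseteq\mathcal G}\Big\{|\mathcal G\setminus C|+\frac{\partial(C)}{\Phi}\Big\},\qquad \mathcal E=\min\big\{\delta_\star\zeta_{\max},\ \sqrt{\delta_\star}\,\zeta_{\rm mean}\big\}.$$

One draws a fence around the attackers. Each honest worker inside it costs $1$, and each unit of weight crossing it costs $1/\Phi$. The choices $C=\emptyset$ and $C=\mathcal G$ give
$$\delta_\star\le\min\Big\{1,\frac{w(\mathcal G,\mathcal B)}{\Phi m}\Big\}.\tag{1}$$
In particular, $\delta_\star\le2\delta/\Phi$ if $|\mathcal B|=\delta n\le n/2$.

## 3 Approach and Proposed Algorithm

**Review of Screening.** Momentum Screening keeps a message if at least half of all messages are close to it. Honest messages pass, and each surviving attacker moves the average by $O(\zeta_{\max}/n)$ in the noiseless case. A gossip worker could likewise reject values far from its own. But gossip needs many rounds, and an attacker that passes the test can push in the same direction in every round.

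**Our Approach: Flow Screening.** We limit the *total* amount that may cross each edge. To average numbers that differ by at most $R$, a set $S$ has to export at most $R|S|$. Its boundary has weight at least $\Phi|S|$, so a budget of order $R/\Phi$ per unit of weight suffices for honest averaging. This budget does not depend on the attack. An honest endpoint can enforce it alone, so it also limits what can cross any fence around the attackers.

Two difficulties remain. The workers must find the flow locally while attackers keep changing their messages. Also, some honest workers will be captured, and their influence must not spread. We show that a queue balancing rule overcomes both on a large fixed set of workers.

**Concrete Procedures.** We use the following result to pass from scalars to vectors without losing a factor $\sqrt d$.

**Fact 1** (Kashin, 1977; Lyubarskii & Vershynin, 2010)**.** *There is a universal $\kappa\ge1$ with the following property. For every $d$, some $U\in\mathbb R^{d\times2d}$ with orthonormal rows allows every $v\in\mathbb R^d$ to be written as $v=Ua$ with $\|a\|_\infty\le\kappa\|v\|/\sqrt{2d}$.*

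We fix such a public matrix $U$ and put $A=34\kappa$. The coefficients $a$ can be found by linear programming. The algorithms below are written for one honest worker $i$.

**Algorithm 1: Flow Screening**$(x^0,T,b)$

1. Set $x_i^0=x^0$.
2. For $t=1,\dots,T$:
   - let $g_i^t$ be the average of $b$ stochastic gradients of $f_i$ at $x_i^{t-1}$;
   - set $h_i^t=\mathrm{Aggregate}(g_i^t;\Gamma,\nu,\xi)$ and $x_i^t=x_i^{t-1}-h_i^t/L$.

**Algorithm 2: Aggregate**$(g_i;\Gamma,\nu,\xi)$, for $0<\xi<\Gamma$ and $\nu\ge0$

1. Set $y_i^0=0$, $I=\lceil\log_2(\Gamma/\xi)\rceil$ and $e_k=2^{-k}\Gamma$.
2. For $k=0,\dots,I-1$:
   - set $\rho_k=\min\{\zeta_{\max},4\zeta_{\rm mean}^2/e_k\}$, $r_k=e_k+\nu+\rho_k$ and $J_k=\lceil\log_2(2\kappa r_kI/\xi)\rceil$;
   - write $v_i=\mathrm{clip}(g_i-y_i^k,r_k)$ as $Ua_i$ using Fact 1;
   - apply $\mathrm{Agree}(\,\cdot\,;2\kappa r_k/\sqrt{2d},J_k)$ to all coordinates of $a_i$ in parallel, obtaining $a_i'$;
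   - set $u_i=Ua_i'$ and $y_i^{k+1}=y_i^k+\mathrm{clip}(u_i,e_k)$.
3. Return $y_i^I$.

**Algorithm 3: Agree**$(z_i;R,J)$

1. Set $K=\lceil288\,\Phi^{-2}\log N\rceil$.
2. Repeat the following phase $J$ times:
   - set $s_i=0$ and $\lambda=5R/(2\Phi)$;
   - for $K$ rounds, send $s_i$ to all neighbors, receive $s_{j\to i}$ from each neighbor $j$, and update
$$s_i\leftarrow s_i+z_i+\lambda\sum_jw_{ij}\,\mathrm{sign}(s_{j\to i}-s_i);$$
   - set $z_i\leftarrow s_i/K$ and $R\leftarrow R/2$.
3. Return $z_i$.

## 4 Convergence Analysis

Assumption 1 is in force throughout this section. The proofs are in Appendix A.

**Overview of Analysis.** Lemma 1 finds a large set of honest workers, the core, in which every minority is tied more strongly to the rest of the core than to the outside. Lemma 2 turns this into an inequality for functions on the core. Its boundary term has coefficient exactly one, which is what allows the internal signs to cancel arbitrary external signs. Proposition 1 deduces that the *maximum* disagreement on the core halves in each phase. The same core therefore serves for all phases and all gradient steps, and the set of lost workers never grows. Proposition 2 gives a vector aggregator, and Theorem 1 follows from a descent argument.

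**Lemma 1** (Core)**.** *If $\delta_\star\le1/48$, there is a set $C\subseteq\mathcal G$, depending only on $(W,\mathcal B,\Phi)$, such that*

1. $|\mathcal G\setminus C|\le4\delta_\star m$;
2. $\partial(C)\le3\Phi\delta_\star m$;
3. $w(S,C\setminus S)\ge w(S,C^c)+\Phi|S|/2$ *for all $S\subseteq C$ with $|S|\le|C|/2$.*

We call any such set a *core* and fix one. The algorithm does not know it. A bar denotes an average over $C$, as in $\bar z=|C|^{-1}\sum_{i\in C}z_i$. We write $\mathrm{diam}(z)=\max_{i,j\in C}\|z_i-z_j\|$ and $\beta_i=w(\{i\},C^c)$.

**Lemma 2.** *Let $\delta_\star\le1/48$. If $a\in\mathbb R^C$ and $\sum_ia_i=0$, then*
$$\sum_{\{i,j\}\subseteq C}w_{ij}|a_i-a_j|\ \ge\ \sum_{i\in C}\beta_i|a_i|+\frac\Phi5\|a\|_1 .$$

**Proposition 1** (Diameter Bound)**.** *Let $\delta_\star\le1/48$, and let the inputs of Algorithm 3 satisfy $\mathrm{diam}(z)\le R$. Whatever the workers outside $C$ send, the outputs $z'$ satisfy*
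$$\mathrm{diam}(z')\le2^{-J}R,\qquad |\bar z'-\bar z|\le17\delta_\star R .$$

**Proposition 2** (Aggregation Error Bound)**.** *Let $\delta_\star\le c_0:=1/(8A)$. For any inputs, the outputs $h$ of Algorithm 2 satisfy $\mathrm{diam}(h)\le\xi$.*

*Suppose also that $\|\mu\|\le\Gamma$ and $\|g_j-\mu\|\le\nu+\zeta_j$ for all $j\in C$, where $0\le\zeta_j\le\zeta_{\max}$ and $\sum_{j\in C}\zeta_j^2\le m\zeta_{\rm mean}^2$. Then every $i\in C$ has*
$$\|h_i-\mu\|\le24\big(A\mathcal E+A\delta_\star\nu+\|\bar g-\mu\|+\xi\big).$$

For a failure probability $q\in(0,1)$, we choose
$$\begin{gathered}\epsilon=\sqrt{L\Delta/T},\qquad \sigma_b=c\,\sigma\sqrt{\log(4dNT/q)/b},\qquad \nu=\sigma_b+\epsilon,\\ \xi=\epsilon/T,\qquad \Gamma=\sqrt{2L\Delta}+96A\sqrt T(\zeta_{\rm mean}+\nu),\end{gathered}\tag{2}$$
where $c$ is the universal constant of Fact 2 in Appendix A.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\delta_\star\le c_0$. Run Algorithm 1 with the parameters (2). With probability at least $1-q$, every worker $i$ in the core satisfies*
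$$\frac1T\sum_{t=1}^T\|\nabla f(x_i^{t-1})\|^2\le O\left(\frac{L\Delta}T+\min\{\delta_\star^2\zeta_{\max}^2,\ \delta_\star\zeta_{\rm mean}^2\}+\Big(\delta_\star^2+\frac1m\Big)\frac{\sigma^2\log(4dNT/q)}b\right).$$
*The core contains at least $(1-4\delta_\star)m$ honest workers. Each gradient step uses $O(\Phi^{-2}\log N\,\log^2(\Gamma/\xi))$ rounds, with $2d$ numbers per message. All hidden constants are universal.*

**Remark 1.** The parameters do not involve $\mathcal B$ or $\delta_\star$. As $T$ and $b/\log T$ grow, the bound tends to $O(\mathcal E^2)$, which is zero without attackers. On the complete graph with constant $\Phi$, we have $\delta_\star=O(\delta)$. For small $\delta$, FS is then optimal for $\mathcal C_{\rm UH}$ and $\mathcal C_{\rm MH}$ at once, a property requested in Section 7 of Murata et al. (2024).

**Remark 2.** Suppose that the honest subnetwork has conductance at least $\Phi$, and that $\delta_{\max}=\max_{i\in\mathcal G}w(\{i\},\mathcal B)\le c_0\Phi$. Removing $k$ workers from $\mathcal G$ lowers its boundary by at most $k\delta_{\max}\le k\Phi$, so $\mathcal G$ attains the minimum in Definition 1. It also has property 3 of Lemma 1. Hence $\mathcal G$ is a core, and no honest worker is lost.

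Cheeger's inequality permits $\Phi=\gamma/2$, so (1) gives the floor $O(\delta_{\max}\zeta_{\rm mean}^2/\gamma)$. On networks with conductance of order $\sqrt\gamma$, such as rings, the floor is $O(\delta_{\max}\zeta_{\rm mean}^2/\sqrt\gamma)$.

Under uniform heterogeneity, a worker outside the core can protect itself without knowing that it is outside. Worker $i$ draws $\tilde x_i$ uniformly from $x_i^0,\dots,x_i^{T-1}$. It outputs $\hat x_i=\tilde x_i$ if $\|\nabla f_i(\tilde x_i)\|\le2\zeta_{\max}$. Otherwise it outputs a uniformly random one of the first $T$ iterates of gradient descent on $f_i$, started at $x^0$ with step $1/L$.

**Corollary 1.** *Suppose that Assumptions 1–4 hold with $\sigma=0$. For every Byzantine set, with no restriction on $\delta_\star$,*
$$\frac1m\sum_{i\in\mathcal G}\mathbb E\|\nabla f(\hat x_i)\|\le O\Big(\delta_\star\zeta_{\max}+\sqrt{L\Delta/T}\Big).$$

## 5 Lower Bound

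Call an algorithm *local* if the actions of a worker depend only on its identity, its objective, its incident weights, its received messages, its random bits and the public parameters. Computation, message length and the number of rounds are unrestricted. FS is local, as are the usual gossip methods.

As in Karimireddy et al. (2022) and Murata et al. (2024), we use indistinguishable quadratic instances. Here the attackers also invent workers, as in a Sybil attack (Douceur, 2002). A maximum flow dual to Definition 1 tells them how to attach about $\delta_\star m$ such workers without violating the conductance bound.

For an instance $\mathsf I$, let $\mathrm{err}_i(\mathsf I)$ be the supremum over attacks of $\mathbb E\|\nabla f(\hat x_i)\|$. Here $\hat x_i$ is the output of worker $i$, and $f$ is the honest average in $\mathsf I$.

**Theorem 2.** *Let $W$ be any lazy network of conductance at least $2\Phi$, and let $\mathcal B$ be any set with $1\le|\mathcal B|\le n/2$. Let $N\ge2n$ and $\Delta\ge\mathcal E^2/L$. There is a network $W'$ of conductance at least $\Phi$, obtained by adding at most $n/6$ workers to $W$, together with three instances that satisfy Assumptions 1–4 with $d=1$ and $\sigma=0$:*

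- *$\mathsf I_0$, on $W'$, with no Byzantine worker;*
- *$\mathsf I_1$, on $W$, with Byzantine set $\mathcal B$;*
- *$\mathsf I_2$, on $W'$, with Byzantine set $\mathcal B$ and effective fraction at most $7\delta_\star/6$.*

*For every $i\in[n]\setminus\mathcal B$, the following hold.*

*(a) Every local algorithm has $\mathrm{err}_i(\mathsf I_0)+\mathrm{err}_i(\mathsf I_1)\ge\mathcal E/14$.*

*(b) Every algorithm, even one that is given $W'$, has $\mathrm{err}_i(\mathsf I_0)+\mathrm{err}_i(\mathsf I_2)\ge\mathcal E/14$.*

**Remark 3.** By (a), a local algorithm with error at most $\epsilon$ on attack-free networks of conductance $\Phi$ has error at least $\mathcal E/14-\epsilon$ on the given pair $(W,\mathcal B)$. The bound holds at every honest worker, so giving up some of them does not help. Some condition on $\Delta$ is needed, because $\|\nabla f(x^0)\|^2\le2L\Delta$.

**Remark 4.** Take $w_{ij}=1/(2n)$ for $i\ne j$, $\Phi\le1/8$ and $|\mathcal B|=\delta n$. Then $\partial(C)\ge\delta|C|/2$ for $C\subseteq\mathcal G$, with equality at $\emptyset$ and $\mathcal G$. Hence $\delta_\star=\min\{1,\delta/(2\Phi)\}$. Now combine part (b) with Theorem 1. Over networks of conductance at least $\Phi$ with Byzantine fraction at most $\delta\le c_0\Phi/2$, the minimax floor of the squared gradient norm, for all but a small fraction of the honest workers, is
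$$\Theta\Big(\min\Big\{\frac{\delta^2\zeta_{\max}^2}{\Phi^2},\ \frac{\delta\zeta_{\rm mean}^2}{\Phi}\Big\}\Big),$$
whether or not the topology is known.

## 6 Limitations and Future Work

Optimality is proved for the error floor only. We do not claim it for the stochastic term or for the $\widetilde O(\Phi^{-2})$ rounds per step. It would be interesting to match the $\widetilde O(\Phi^{-1})$ rounds of attack-free accelerated gossip.

The constant $c_0$ is small, and Corollary 1 removes it only for the uniform rate with exact gradients. On a particular network, an algorithm that knows the topology may beat $\mathcal E$, since Theorem 2(b) is a worst case statement.

FS needs a static synchronous network and valid bounds on the conductance and the heterogeneity. The matrix $U$ is dense, which is costly for large models. We have not run experiments.

## 7 Conclusion

Under a conductance bound, a network with small effective Byzantine fraction $\delta_\star$ offers most of its honest workers the error floor of a trusted server with Byzantine fraction $\delta_\star$. Flow Screening attains this floor by local communication, with no condition on individual neighborhoods and no knowledge of the attack. The minimum cut that defines $\delta_\star$ gives the upper bound, and the dual maximum flow gives the matching attack of Theorem 2.

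## A Convergence Analysis

**Fact 2** (Jin et al., 2019)**.** *Let $X_1,\dots,X_k\in\mathbb R^d$ be independent and centered, with $\mathbb P(\|X_l\|\ge s)\le2e^{-s^2/(2\sigma^2)}$ for all $s>0$. There is a universal $c$ such that $\|\sum_lX_l\|\le c\,\sigma\sqrt{k\log(2d/q')}$ with probability at least $1-q'$.*

### A.1 Proof of Lemma 1

Let $C_0$ attain the minimum in Definition 1, and put $\partial_0=\partial(C_0)$. Then
$$|\mathcal G\setminus C_0|+\partial_0/\Phi=\delta_\star m.$$
Among all $D\subseteq C_0$ with $|D|\le m/2$, choose one that minimizes
$$\partial(C_0\setminus D)-\Phi|D|/2,$$
and set $C=C_0\setminus D$.

Comparison with $D=\emptyset$ gives $\partial(C)\le\partial_0+\Phi|D|/2$. An edge leaving $D$ either enters $C$ or leaves $C_0$. By Assumption 1,
$$\Phi|D|\le\partial(D)\le\partial(C)+\partial_0\le2\partial_0+\Phi|D|/2 .$$
Hence $|D|\le4\partial_0/\Phi$ and $\partial(C)\le3\partial_0$. This proves properties 1 and 2, and shows that $|D|\le m/12$.

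Now let $S\subseteq C$ with $|S|\le|C|/2$. If $|S|+|D|\le m/2$, then $D\cup S$ is admissible in the minimization, so
$$w(S,C\setminus S)-w(S,C^c)=\partial(C\setminus S)-\partial(C)\ge\Phi|S|/2 .$$
Otherwise $m/4\le|S|\le m/2$. Since $2\partial(C)\le6\Phi\delta_\star m\le\Phi m/8$, we get
$$w(S,C\setminus S)-w(S,C^c)=\partial(S)-2w(S,C^c)\ge\Phi|S|-\Phi m/8\ge\Phi|S|/2 .\qquad\square$$

From now on, put $M=|C|$. For $\delta_\star\le1/48$, properties 1 and 2 imply
$$M\ge\frac{11}{12}m,\qquad \frac{\partial(C)}M\le\frac{36}{11}\Phi\delta_\star\le\frac\Phi{10}.\tag{3}$$

### A.2 Proof of Lemma 2

Let $\alpha$ be a median of $a$. Put $S_t=\{i\in C:a_i>t\}$ for $t>\alpha$, and $S_t=\{i\in C:a_i<t\}$ for $t<\alpha$. Each $S_t$ has at most $M/2$ elements. Integrating property 3 over $t$ gives
$$\sum_{\{i,j\}\subseteq C}w_{ij}|a_i-a_j|=\int_{\mathbb R} w(S_t,C\setminus S_t)\,dt\ge\sum_{i\in C}\beta_i|a_i-\alpha|+\frac\Phi2X,$$
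where $X=\sum_{i\in C}|a_i-\alpha|$.

Since $\sum_ia_i=0$, we have $M|\alpha|\le X$, and therefore $\|a\|_1\le2X$. Using $\sum_i\beta_i=\partial(C)$ and (3),
$$\sum_i\beta_i|a_i-\alpha|\ge\sum_i\beta_i|a_i|-\partial(C)|\alpha|\ge\sum_i\beta_i|a_i|-\frac\Phi{10}X .$$
The claim follows from $(\frac12-\frac1{10})\Phi X\ge\frac\Phi5\|a\|_1$. $\square$

### A.3 Proof of Proposition 1

Consider one phase with $\mathrm{diam}(z)\le R$. Let $s\in\mathbb R^C$ be the state before some round. The increment in that round is
$$v_i=z_i+\lambda\sum_{j\in C}w_{ij}\,\mathrm{sign}(s_j-s_i)+\lambda\omega_i,\qquad |\omega_i|\le\beta_i,\tag{4}$$
where $\omega_i$ collects the messages from outside $C$.

**Bounding the drift.** The middle term of (4) sums to zero over $C$, because $W$ is symmetric. By (3),
$$|\bar v-\bar z|\le\lambda\,\partial(C)/M\le\tfrac{90}{11}\delta_\star R .$$
The output of the phase is the average of its $K$ increments. Its mean therefore differs from $\bar z$ by at most the same amount.

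**Bounding the diameter.** For $\theta>0$, define
$$V(s)=\frac1\theta\log\Big(\frac1M\sum_{i\in C}e^{\theta s_i}\Big)+\frac1\theta\log\Big(\frac1M\sum_{i\in C}e^{-\theta s_i}\Big).$$
Then $V(0)=0$ and $\mathrm{diam}(s)\le V(s)+2\theta^{-1}\log N$.

Let $p^\pm$ be the probability vectors on $C$ with $p^\pm_i\propto e^{\pm\theta s_i}$, and put $a=p^+-p^-$. We have $\mathrm{diam}(v)\le R+2\lambda\le6R/\Phi$. Hoeffding's lemma, applied under $p^+$ and under $p^-$, gives
$$V(s+v)-V(s)=\frac1\theta\log\sum_ip_i^+e^{\theta v_i}+\frac1\theta\log\sum_ip_i^-e^{-\theta v_i}\le\langle a,v\rangle+\frac{9\theta R^2}{\Phi^2}.$$

We claim that $\langle a,v\rangle\le0$. Since $\sum_ia_i=0$, we have $\langle a,z\rangle\le\frac R2\|a\|_1$. The entries of $a$ are ordered in the same way as those of $s$, so
$$(a_i-a_j)\,\mathrm{sign}(s_j-s_i)=-|a_i-a_j|.$$
By (4) and Lemma 2,
$$\langle a,v\rangle\le\frac R2\|a\|_1-\lambda\sum_{\{i,j\}\subseteq C}w_{ij}|a_i-a_j|+\lambda\sum_i\beta_i|a_i|\le\Big(\frac R2-\frac{\lambda\Phi}5\Big)\|a\|_1=0 .$$

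After $K$ rounds we thus have $V(s)\le9K\theta R^2/\Phi^2$, for every $\theta>0$. Optimizing over $\theta$ yields
$$\mathrm{diam}(s/K)\le\frac R\Phi\sqrt{\frac{72\log N}K}\le\frac R2 .$$
So the hypothesis holds for the next phase with $R/2$. By induction, the final diameter is at most $2^{-J}R$. The total drift is at most $\frac{180}{11}\delta_\star R\le17\delta_\star R$. $\square$

### A.4 Proof of Proposition 2

Note that $c_0\le1/48$. In iteration $k$, every $i\in C$ has $\|v_i\|\le r_k$. Each coordinate of the vectors $a_i$ therefore has diameter at most $2\kappa r_k/\sqrt{2d}$. Apply Proposition 1 to the $2d$ coordinates and use $\|U\|=1$:
$$\mathrm{diam}(u)\le2^{-J_k}\cdot2\kappa r_k\le\xi/I,\qquad \|\bar u-\bar v\|\le A\delta_\star r_k.\tag{5}$$
Clipping is nonexpansive, so $\mathrm{diam}(y^k)\le k\xi/I$ for all $k$. This proves the first claim.

For the second claim, put
$$e_\star=8\big(A\mathcal E+A\delta_\star\nu+\|\bar g-\mu\|+\xi\big).$$
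Let $P_k$ be the statement that $\|y_i^k-\mu\|\le e_k$ for all $i\in C$. The statement $P_0$ holds because $\|\mu\|\le\Gamma$. We show that $P_k$ implies $P_{k+1}$ whenever $e_k\ge e_\star$.

**Clipping bias.** Under $P_k$ we have $\|g_j-y_j^k\|\le e_k+\nu+\zeta_j$. Clipping changes this vector by at most $(\zeta_j-\rho_k)_+$. This is zero if $\rho_k=\zeta_{\max}$ or $\zeta_{\rm mean}=0$. Otherwise, use $(t-\rho)_+\le t^2/(4\rho)$ with $\rho_k=4\zeta_{\rm mean}^2/e_k$. In all cases,
$$\|\bar v-(\bar g-\bar y^k)\|\le\frac mM\cdot\frac{e_k}{16}\le\frac{e_k}8 .$$

**Contraction.** The point $y_i^{k+1}$ is the projection of $y_i^k+u_i$ onto the ball of radius $e_k$ about $y_i^k$. This ball contains $\mu$. Hence, by (5),
$$\begin{aligned}\|y_i^{k+1}-\mu\|&\le\|y_i^k+u_i-\mu\|\\&\le\|y_i^k-\bar y^k\|+\|u_i-\bar u\|+\|\bar u-\bar v\|+\|\bar v-(\bar g-\bar y^k)\|+\|\bar g-\mu\|\\&\le\big(\xi+A\delta_\star\nu+\|\bar g-\mu\|\big)+A\delta_\star e_k+A\delta_\star\rho_k+e_k/8 .\end{aligned}$$
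The first term is at most $e_\star/8\le e_k/8$. The second is at most $e_k/8$ because $\delta_\star\le c_0$. For the third, $e_k\ge8A\mathcal E$ implies that
$$e_k\ge8A\delta_\star\zeta_{\max}\qquad\text{or}\qquad e_k^2\ge32A\delta_\star\zeta_{\rm mean}^2 .$$
Either inequality gives $A\delta_\star\rho_k\le e_k/8$. The sum is at most $e_k/2=e_{k+1}$, which proves $P_{k+1}$.

**Remaining iterations.** Let $k$ be the first index with $e_k<e_\star$. Then $k\le I$, since $e_I\le\xi<e_\star$, and $P_k$ holds. The remaining iterations move $y_i$ by at most $\sum_{l\ge k}e_l=2e_k$. Therefore $\|h_i-\mu\|\le3e_k\le3e_\star$. $\square$

### A.5 Proof of Theorem 1

The core does not depend on the samples. Apply Fact 2 conditionally on the past, with $q'=q/(2NT)$, and take a union bound. With probability at least $1-q$, for all $t\le T$,
$$\max_{j\in C}\|g_j^t-\nabla f_j(x_j^{t-1})\|\le\sigma_b,\qquad \Big\|\frac1M\sum_{j\in C}\big(g_j^t-\nabla f_j(x_j^{t-1})\big)\Big\|\le\frac{\sigma_b}{\sqrt M}.$$
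We work on this event. The first claim of Proposition 2 gives $\mathrm{diam}(x^t)\le t\xi/L\le\epsilon/L$ for all $t\le T$.

**Error of one step.** Fix $i\in C$ and $t$. Put $\mu=\nabla f(x_i^{t-1})$ and $\zeta_j=\|\nabla f_j(x_i^{t-1})-\mu\|$ for $j\in\mathcal G$. By smoothness, every $j\in C$ has
$$\|g_j^t-\mu\|\le\sigma_b+\epsilon+\zeta_j=\nu+\zeta_j.$$
The vectors $\nabla f_j(x_i^{t-1})-\mu$ sum to zero over $\mathcal G$. By Assumption 4, the Cauchy–Schwarz inequality and (3),
$$\Big\|\frac1M\sum_{j\in C}\nabla f_j(x_i^{t-1})-\mu\Big\|\le\frac1M\sum_{j\in\mathcal G\setminus C}\zeta_j\le\frac mM\min\{4\delta_\star\zeta_{\max},2\sqrt{\delta_\star}\zeta_{\rm mean}\}\le5\mathcal E .$$
Thus $\|\bar g^t-\mu\|\le5\mathcal E+\epsilon+2\sigma_b/\sqrt m$. Provided that $\|\mu\|\le\Gamma$, Proposition 2 yields
$$\|h_i^t-\nabla f(x_i^{t-1})\|\le E:=48A\big(\mathcal E+\epsilon+(\delta_\star+m^{-1/2})\sigma_b\big).\tag{6}$$
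Note that $E\le96A(\zeta_{\rm mean}+\nu)$.

**Descent.** For all $x$ and $h$, smoothness gives
$$f(x-h/L)\le f(x)-\frac1{2L}\|\nabla f(x)\|^2+\frac1{2L}\|h-\nabla f(x)\|^2.\tag{7}$$
If (6) holds at all steps before $t$, then (7) implies
$$\|\nabla f(x_i^{t-1})\|^2\le2L\big(f(x_i^{t-1})-\inf f\big)\le2L\Delta+TE^2\le\Gamma^2 .$$
Hence (6) holds at step $t$, and by induction at every step. Summing (7) gives
$$\frac1T\sum_{t=1}^T\|\nabla f(x_i^{t-1})\|^2\le\frac{2L\Delta}T+E^2,$$
which is the stated bound.

**Communication.** For $k<I$ we have $e_k>\xi$, so $r_k=O(\Gamma^2/\xi)$ and $J_k=O(\log(\Gamma/\xi))$. One step takes $K\sum_kJ_k=O(\Phi^{-2}\log N\log^2(\Gamma/\xi))$ rounds. $\square$

### A.6 Proof of Corollary 1

Apply (7) with $h=\nabla f_i(x)$. It shows that a random iterate $y$ of local gradient descent has $\mathbb E\|\nabla f(y)\|\le\zeta_{\max}+\sqrt2\epsilon$.

If $\tilde x_i$ is kept, then $\|\nabla f(\tilde x_i)\|\le3\zeta_{\max}$. If it is replaced, then $\|\nabla f(\tilde x_i)\|>\zeta_{\max}$. Therefore every honest worker has
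$$\mathbb E\|\nabla f(\hat x_i)\|\le\mathbb E\min\{\|\nabla f(\tilde x_i)\|,3\zeta_{\max}\}+\sqrt2\epsilon .$$

If $\delta_\star>c_0$, the claim follows from $3\zeta_{\max}\le3\delta_\star\zeta_{\max}/c_0$. Otherwise, Theorem 1 holds with certainty because $\sigma=0$. It bounds the right side by $O(\delta_\star\zeta_{\max}+\epsilon)$ on the core. The other honest workers form a fraction at most $4\delta_\star$, and each contributes at most $3\zeta_{\max}+\sqrt2\epsilon$. $\square$

## B Lower Bound

**Lemma 3.** *Let $W$ and $\mathcal B$ be as in Theorem 2. One can add a set $\mathcal S$ of $s=\lfloor\delta_\star m/6\rfloor$ workers, adjacent only to $\mathcal B$, so that the resulting network $W'$ has conductance at least $\Phi$. The weights among the original workers are unchanged.*

*Proof.* Give each edge $\{i,j\}$ capacity $w_{ij}$. Join a source to every Byzantine worker with infinite capacity, and join every honest worker to a sink with capacity $\Phi$. A finite cut places a set $C\subseteq\mathcal G$ on the sink side and has value $\partial(C)+\Phi|\mathcal G\setminus C|$. By the max-flow min-cut theorem, the maximum flow has value $F=\Phi\delta_\star m$. This is positive because $W$ is connected.

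Let $a_j\ge0$ be the flow from the source to $j\in\mathcal B$, and write $a(X)=\sum_{j\in X\cap\mathcal B}a_j$. Flow conservation and the conductance of $W$ give
$$a(X)\le\partial(X)+\Phi|X|\le\tfrac32\partial(X)\qquad\text{for }X\subseteq[n],\ |X|\le n/2.\tag{8}$$
Taking $X$ to be a singleton and using laziness gives $a_j\le3/4$ and $2\Phi\le1/2$.

Join each new worker to each $j\in\mathcal B$ with weight $2\Phi a_j/F$. A new worker has total weight $2\Phi$. The total weight of $j$ grows by $2\Phi sa_j/F\le a_j/3\le1/4$. So $W'$ is a network.

Consider any cut of $W'$. One of its sides has the form $X\cup Y$, with $X\subseteq[n]$, $|X|\le n/2$ and $Y\subseteq\mathcal S$. The weight of the cut is at least
$$\partial(X)+2\Phi|Y|\big(1-a(X)/F\big).$$
If $a(X)\le F/2$, this is at least $2\Phi|X|+\Phi|Y|$. If $a(X)>F/2$, then (8) gives $\partial(X)>F/3\ge2\Phi s$. Averaging this with $\partial(X)\ge2\Phi|X|$ gives $\partial(X)\ge\Phi(|X|+s)$.

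In both cases the cut has weight at least $\Phi|X\cup Y|$, which is at least $\Phi$ times the size of its smaller side. $\square$

### B.1 Proof of Theorem 2

Take $W'$ from Lemma 3, keep the notation $\mathcal G=[n]\setminus\mathcal B$, and put $p=(|\mathcal B|+s)/(n+s)$. We have
$$|\mathcal B|+s\ge1+s\ge\delta_\star m/6,\qquad n+s\le7n/6,\qquad m\ge n/2 .$$
Hence $p\ge\delta_\star/14$. Set $\tau=\mathcal E/(14p)$. Then $\tau\le\zeta_{\max}$ and $p\tau^2\le\zeta_{\rm mean}^2$. Let $x^0=0$, and define
$$\varphi_0(x)=\frac L2x^2,\qquad \varphi_1(x)=\frac L2x^2+\tau x .$$

**The attack-free instance.** In $\mathsf I_0$, the workers in $\mathcal G$ hold $\varphi_0$ and those in $\mathcal B\cup\mathcal S$ hold $\varphi_1$. The average objective has derivative $Lx+p\tau$. The uniform heterogeneity is at most $\tau$, and the mean square heterogeneity is $p(1-p)\tau^2\le\zeta_{\rm mean}^2$. The initial gap is $(p\tau)^2/(2L)\le\Delta$.

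**The attacked instances.** In $\mathsf I_1$ and $\mathsf I_2$, all honest workers hold $\varphi_0$, so the average objective has derivative $Lx$. Both networks have conductance at least $\Phi$ and at most $N$ workers. Thus all three instances satisfy Assumptions 1–4.

A minimizer $C\subseteq\mathcal G$ in Definition 1 has the same boundary in $W$ and in $W'$. The effective fraction of $\mathsf I_2$ is therefore at most $(\delta_\star m+s)/(m+s)\le7\delta_\star/6$.

**Indistinguishability.** In $\mathsf I_1$ and $\mathsf I_2$, the attackers internally simulate the workers $\mathcal B\cup\mathcal S$ of $\mathsf I_0$. They feed the simulation with the messages received from $\mathcal G$ and forward its replies. In $\mathsf I_2$ they ignore the real workers of $\mathcal S$.

No worker of $\mathcal G$ is adjacent to $\mathcal S$. The objectives and incident weights of the workers in $\mathcal G$ are the same in all three instances. By induction on the rounds, their joint view has the same distribution in $\mathsf I_0$ and $\mathsf I_1$ for a local algorithm. It has the same distribution in $\mathsf I_0$ and $\mathsf I_2$ even if the algorithm is given $W'$.

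In either comparison, the output $\hat x_i$ of a worker $i\in\mathcal G$ has one common law. The two errors therefore sum to at least
$$\mathbb E|L\hat x_i+p\tau|+\mathbb E|L\hat x_i|\ge p\tau=\mathcal E/14 .$$
This proves (a) and (b). $\square$
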